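# Infill lower bounds for non-negative estimators of spatial intensity

Claude

*Autonomous unpublished manuscript*

## Summary

We determine, up to constant factors, the least worst-case bias of a non-negative estimator of the intensity at a point. The data are $n$ independent copies of a point process in $\mathbb R^d$, and the variance may not exceed $1/(nh^d)$, where $h\to0$. Suppose that the intensity has Hölder smoothness $s>2$ and is bounded away from zero, and that $nh^d/\log n\to\infty$. Then the least bias is of order $h^s$ for Poisson processes, but of order $h^s+h^2(h^2/n)^{(s-2)/(s+2)}$ if one only assumes a bounded pair correlation function. In the same range of bandwidths, we identify those for which a non-negative statistic can match the fourth-order bias and the variance of Abramson's ideal estimator. If the intensity may vanish, $d\ge2$ and $s>4$, the bias is inflated even for Poisson processes. In the plane its exact order is then $h^s+h^2(n\log n)^{-1/2}$.

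*Key words:* adaptive kernel estimator; bias–variance trade-off; Cox process; infill asymptotics; intensity function; lower bound.

## 1. Introduction

A kernel estimator of a probability density on $\mathbb R^d$, based on $n$ observations and a bandwidth $h$, has a variance of order $1/(nh^d)$. For a non-negative kernel, its bias is in general no smaller than $h^2$. Kernels with negative lobes reduce the bias to $h^s$ for densities of smoothness $s$, but the estimate may then be negative. Several non-linear devices combine a small bias with non-negativity (Terrell & Scott 1980; Jones, Linton & Nielsen 1995). The best known is the square root law of Abramson (1982), whose bias is of fourth order (Hall, Hu & Marron 1995).

Van Lieshout (2021) carried this law over to $n$ replicates of a spatial point process with a bounded pair correlation function. She assumed that the intensity function $\lambda$ is bounded away from zero and has Hölder continuous derivatives of order four. Her Theorem 2 implies that the Abramson estimator with a sufficiently smooth Beta kernel $\kappa$ satisfies

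$$
\operatorname{bias}\hat\lambda_n(x_0)=O(h_n^4),\qquad
\operatorname{var}\hat\lambda_n(x_0)\sim\frac{\lambda(x_0)}{nh_n^d}\int\kappa^2 \tag{1}
$$

whenever $h_n\to0$ and $nh_n^d\to\infty$. Interaction between the points leaves no trace in (1). However, the estimator is an ideal one, since its weights involve $\lambda$. Moreover, her remedy for vanishing intensities is to add a Poisson process and subtract its rate afterwards, which gives up non-negativity. We ask how far (1) can be matched, or improved, by *any* non-negative function of the data.

Earlier work does not settle this question. Giné & Sang (2013) proved that plug-in versions of the square root law, and of its sixth-order refinement by Jones, McKay & Hu (1994), attain optimal rates for independent points where the density is not small. Their results concern bandwidths that balance bias and stochastic error. Terrell & Scott (1992) showed that regions of low density can spoil the bias of Abramson's particular estimator. Patschkowski & Rohde (2016) and Ray & Schmidt-Hieber (2016) obtained minimax rates at low densities. Minimax risk cannot reveal a cost of non-negativity, though, because taking the positive part never increases the error. Lower bounds on the trade-off between bias and variance are due to Low (1995) and Derumigny & Schmidt-Hieber (2023). They impose no sign constraint, and in our setting their method gives the order $h^s$. Jacob & Thiery (2015) did impose a sign constraint, in a study of the existence of exactly unbiased Monte Carlo estimators.

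We find two further obstructions, one caused by rare clusters and one by zeros of the intensity, and we construct estimators that attain the resulting bounds.

Section 2 sets up the problem and Section 3 states the results. Section 4 works out a planar example and discusses their scope. The proofs are collected in Section 5.

## 2. Non-negative estimation

### 2.1. Classes of point processes

Let $\Phi_1,\dots,\Phi_n$ be independent copies of a simple point process on a bounded open set $W\subset\mathbb R^d$, and let $Y_n$ be their union. We take the point of interest to be $x_0=0\in W$.

Fix $s>2$ and put $\ell=\lceil s\rceil-1$. Let $\|f\|_s$ be the largest of the supremum norms on $W$ of the partial derivatives of $f$ of order $0,\dots,\ell$ and the Hölder constants, with index $s-\ell$, of those of order $\ell$.

Also fix $L>\underline\lambda>0$ and $\bar g>1$. For an integer $q\ge2$, the class $\mathcal P_q$ consists of the point processes whose intensity function $\lambda$ and product densities $\rho^{(j)}$ (Chiu *et al.* 2013) exist and satisfy

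$$
\|\lambda\|_s\le L,\qquad \rho^{(j)}(y_1,\dots,y_j)\le\bar g\,\lambda(y_1)\cdots\lambda(y_j),\quad j=2,\dots,q .
$$

For $q=2$, the second condition says that the pair correlation function is bounded by $\bar g$. The Poisson processes with $\|\lambda\|_s\le L$ form a subclass $\mathcal P_{\rm Poi}$ of every $\mathcal P_q$. We write $\mathcal P_q^+$ and $\mathcal P_{\rm Poi}^+$ for the subclasses in which $\lambda\ge\underline\lambda$.

### 2.2. The least bias

An estimator of $\lambda(0)$ is a measurable function $T$ of $\Phi_1,\dots,\Phi_n$. For a class $\mathcal Q$ of point processes, define

$$
\mathcal B_n(h;\mathcal Q)=\inf\Big\{\sup_{\mathcal Q}|\operatorname{bias}T|\;:\;T\ge0,\ \ \sup_{\mathcal Q}\operatorname{var}T\le\frac1{nh^d}\Big\}.
$$

Here $h$ only specifies the variance allowed, and $T$ need not be a kernel estimator. Auxiliary randomisation, such as an added Poisson process, does not lower the infimum. Indeed, integrating it out preserves the mean and the sign and does not increase the variance.

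We write $a\lesssim b$ if $a\le Cb$ for large $n$, where $C$ depends only on $W$, the parameters of the class and the fixed kernels below. The notation $a\asymp b$ means $a\lesssim b\lesssim a$. The positive constants $c$ and $C$ may change from line to line, and we often abbreviate $h_n$ to $h$.

### 2.3. Kernels

For a bounded measurable function $K$, put

$$
\hat\Lambda(K)=\frac1n\sum_{y\in Y_n}K(y),\qquad \Lambda(K)=\mathrm E\hat\Lambda(K)=\int_WK\lambda,\qquad K_b(y)=b^{-d}K(y/b).
$$

Let $\kappa$ be a bounded, even probability density on the unit ball, for instance a Beta kernel. Let $J$ be a smooth, even function, supported in the unit ball, with integral one and vanishing moments of order $1,\dots,\ell$. For $0<b\le R$, set

$$
M_{b,R}=\kappa_b*J_R-J_R .
$$

Then $\hat\Lambda(M_{b,R})$ estimates the bias of $\hat\Lambda(\kappa_b)$. Subtracting it is a two-bandwidth form of twicing (Stuetzle & Mittal 1979).

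## 3. Infill asymptotics

We begin with intensities that are bounded away from zero. Put

$$
R_n=\Big(\frac{h_n^2}{n}\Big)^{(q-1)/(s+2q-2)},\qquad \zeta_n=h_n^2R_n^{s-2}. \tag{2}
$$

**Theorem 1.** *Let $d\ge1$, $s>2$ and $q\ge2$. Suppose that $h_n\to0$ and $nh_n^d/\log n\to\infty$. Then*

$$
\mathcal B_n(h_n;\mathcal P_q^+)\asymp h_n^s+\zeta_n,\qquad\text{whereas}\qquad \mathcal B_n(h_n;\mathcal P^+_{\rm Poi})\asymp h_n^s .
$$

The term $\zeta_n$ is the larger one precisely when $n^{q-1}h_n^s<1$. Thus the Poisson order holds for all bandwidth sequences in Theorem 1 if and only if $q\ge1+s/d$. By contrast, the signed estimator $\hat\Lambda(J_h)$ has bias $O(h^s)$ and variance $O(1/(nh^d))$ on all of $\mathcal P_2$. The loss therefore arises only when interaction and non-negativity are combined.

Statement (1) concerns one fixed process, whereas Theorem 1 concerns a worst case that may change with $n$. The next result closes this gap.

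**Theorem 2.** *Let $d\ge1$, $s>2$, $q\ge2$ and $h_n\to0$. Suppose that $\beta_n\ge h_n^s$ and $\liminf\beta_n/\zeta_n=0$. For every sequence of non-negative estimators $T_n$ there is a Cox process in $\mathcal P_q^+$, not depending on $n$, for which at least one of*

$$
\operatorname{bias}T_n=O(\beta_n),\qquad \operatorname{var}T_n=O\big(1/(nh_n^d)\big)
$$

*is false.*

**Corollary 1.** *Let $\alpha\in(0,1]$, $h_n\to0$ and $nh_n^d/\log n\to\infty$. Consider the simple point processes with a bounded pair correlation function, $\inf\lambda>0$ and $\|\lambda\|_{4+\alpha}<\infty$. A sequence of non-negative estimators that satisfies (1) for each of these processes exists if and only if*

$$
\liminf_{n\to\infty}\,n^{(2+\alpha)/8}h_n>0 .
$$

On the line and in the plane, this excludes a polynomial range of bandwidths for which the ideal estimator does satisfy (1).

Next, we allow the intensity to vanish. Put

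$$
\tau_n=\begin{cases}(n\log n)^{-1/2},&d=2,\\ n^{-s/(2s+d-2)},&d\ge3.\end{cases}
$$

**Theorem 3.** *Let $d\ge2$, $s>4$ and $h_n\to0$. Let $\mathcal Q$ be $\mathcal P_{\rm Poi}$ or any $\mathcal P_q$ with $q\ge2$. Then*

$$
\mathcal B_n(h_n;\mathcal Q)\asymp h_n^s+\min\{\tau_n,\;h_n^2\tau_n^{2/d}\}.
$$

In this setting, a non-negative estimator can have bias $O(h_n^4)$ and variance $O(1/(nh_n^d))$, uniformly over $\mathcal Q$, if and only if $\tau_n=O(h_n^{\min(d,4)})$.

If in addition $d\ge3$ and $s>2d/(d-2)$, the trade-off has a plateau. As $h$ decreases from $\tau_n^{1/s}$ to $\tau_n^{(d-2)/(2d)}$, the variance allowed grows by a power of $n$, yet the least bias remains of order $\tau_n$.

For small $h$, the estimator that attains Theorem 3 reverses Abramson's law. At low intensities, its bandwidth is directly proportional to the square root of a pilot estimate.

## 4. Discussion and examples

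### 4.1. Planar example

Take $d=2$ and $s=5$, and assume that $h\to0$ and $nh^2/\log n\to\infty$. Theorems 1 and 3 give the following orders.

| Class | Least bias | Bias $O(h^4)$ attainable for |
|---|---|---|
| $\mathcal P^+_{\rm Poi}$, or $\mathcal P_q^+$ with $q\ge4$ | $h^5$ | all such $h$ |
| $\mathcal P_3^+$ | $h^5+h^{10/3}n^{-2/3}$ | all such $h$ |
| $\mathcal P_2^+$ | $h^5+h^{20/7}n^{-3/7}$ | $h\gtrsim n^{-3/8}$ |
| $\mathcal P_{\rm Poi}$, or any $\mathcal P_q$ | $h^5+h^2(n\log n)^{-1/2}$ | $h\gtrsim(n\log n)^{-1/4}$ |

### 4.2. Pooling example

Suppose that $m$ groups each observe $n$ independent replicates and apply the same non-negative estimator $T$. The average of their estimates has mean squared error $(\operatorname{bias}T)^2+m^{-1}\operatorname{var}T$.

Put $h=(mn)^{-1/(2s+d)}$. The average attains the usual rate $h^{2s}$ for $mn$ replicates exactly when $T$ has bias $O(h^s)$ and variance $O(1/(nh^d))$. For $d=2$ and $s=5$, Theorem 3 shows that this is possible, uniformly over $\mathcal P_2$ as $n\to\infty$, if and only if $m=O(n\log^2n)$. Signed kernel estimates can be pooled without such a restriction.

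### 4.3. Discussion

Whenever the new terms in Theorems 1 and 3 dominate $h^s$, they lie below the standard deviation allowed. Hence they do not change the optimal mean squared error for a single sample. They matter when estimates are undersmoothed in order to be averaged, as in Section 4.2.

Unlike Theorem 2, Theorem 3 is only a worst-case statement. We have not determined the least bias for vanishing intensities when $d=1$ or $s\le4$, nor for positive intensities when $nh^d=O(\log n)$.

## 5. Proofs

### 5.1. Auxiliary lemmas

Write $t=\lambda(0)$, $x_+=\max(x,0)$ and $x_-=(-x)_+$. All our estimators have the form $X_+$, for which

$$
\operatorname{var}X_+\le\operatorname{var}X,\qquad |\operatorname{bias}X_+|\le|\mathrm EX-t|+\mathrm EX_- . \tag{3}
$$

For the upper bounds, a variance of at most $C/(nh^d)$ is enough. Replacing $h$ by $C^{1/d}h$ then meets the constraint and changes the stated rates by constant factors only.

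**Lemma 1.** *For processes in $\mathcal P_2$, small $R$ and $0<b\le R$, the following hold.*

(i) $\operatorname{var}\hat\Lambda(K)\lesssim n^{-1}\int K^2\lambda$ *for bounded measurable* $K$.

(ii) $\lambda(y)\lesssim t+|y|^2$ *for* $|y|\le2R$.

(iii) $|M_{b,R}(y)|\lesssim b^2R^{-d-2}\,\mathbf 1(|y|\le2R)$ *and* $|\Lambda(M_{b,R})|\lesssim b^2$.

(iv) $|\Lambda(J_R)-t|\lesssim R^s$ *and* $|\Lambda(\kappa_b-M_{b,R})-t|\lesssim b^2R^{s-2}$.

**Proof.** The second moment of $\sum_{y\in\Phi_1}K(y)$ is at most $\int K^2\lambda+\bar g(\int|K|\lambda)^2$, so (i) follows from the Cauchy–Schwarz inequality. For (ii), note that $\lambda(y)\le\lambda(y)+\lambda(-y)\le2t+C|y|^2$.

Since $\kappa$ is even, $|\kappa_b*f(y)-f(y)|$ is at most $Cb^2$ times the supremum of the second derivatives of $f$ within distance $b$ of $y$. Taking $f=J_R$ and $f=J_R*\lambda$ gives (iii).

The first part of (iv) follows from Taylor's theorem and the moment conditions on $J$. The same argument, applied to the second derivatives of $\lambda$, shows that those of $f=\lambda-J_R*\lambda$ are $O(R^{s-2})$ near the origin. As $\Lambda(\kappa_b-M_{b,R})-t=\kappa_b*f(0)-f(0)$, the second part follows. ∎

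**Lemma 2.** (i) *Consider a process in $\mathcal P_q$. Let $|K|\le k\mathbf 1_A$ with $\int_A\lambda\le\mu$, let $x\ge c_0k\mu$, and put $z=nx/k$. Then, with constants depending only on $c_0$, $q$ and $\bar g$,*

$$
\mathrm E\big(\hat\Lambda(K)-\Lambda(K)-x\big)_+\le Cx\big\{n^{1-q}(k\mu/x)^q+z^{-1}e^{-cz}\big\}.
$$

(ii) *If $u\ge0$, $\sigma>0$ and $\mathrm E(X-u)^2\lesssim\sigma(u+\sigma)$, then $\mathrm EX_-\lesssim\sigma$.*

**Proof.** (i) Let $N_i$ be the number of points of $\Phi_i$ in $A$. Split $\sum_{y\in\Phi_i}K(y)$ into its parts $U_i$ on $\{N_i<q\}$ and $V_i$ on $\{N_i\ge q\}$. Write $\bar U$ and $\bar V$ for the centred averages.

We have $|U_i|\le qk$ and $\mathrm EU_i^2\le qk^2\mu$. Bernstein's inequality gives $\Pr(\bar U>u)\le e^{-cnu/k}$ for $u\ge x/2$.

For $N\ge q$ we have $N^q\le q^qN(N-1)\cdots(N-q+1)$, so $\mathrm E|V_i|^q\le q^q\bar g(k\mu)^q$. The Fuk–Nagaev inequality (Nagaev 1979, Corollary 1.8) states that independent centred variables $\xi_i$ satisfy

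$$
\Pr\Big(\sum\xi_i>y\Big)\le C_qy^{-q}\sum\mathrm E|\xi_i|^q+\exp\Big(-c_qy^2\Big/\sum\mathrm E\xi_i^2\Big),\qquad y>0 .
$$

Hence $\Pr(\bar V>u)\le Cn^{1-q}(k\mu/u)^q+\exp\{-cn(u/(k\mu))^2\}$. For $u\ge x/2$, the first term absorbs the second, because $e^{-y}\le q!\,y^{-q}$. Integrating both tail bounds over $u\ge x/2$ proves the claim.

(ii) Use $X_-\le|X-u|$ if $u\le\sigma$, and $X_-\le(X-u)^2/(4u)$ otherwise. ∎

For the lower bounds, we need the density of $n$ independent Poisson processes with bounded intensity function $\mu$ with respect to unit rate ones. It is

$$
\pi_\mu=\exp\Big\{n\int_W(1-\mu)\Big\}\prod_{y\in Y_n}\mu(y).
$$

If $\inf\mu_0>0$, direct calculation gives

$$
\frac{\pi_{\mu_1}^2}{\pi_{\mu_0}}=e^I\pi_\nu,\qquad \nu=\frac{\mu_1^2}{\mu_0},\qquad I=n\int_W\frac{(\mu_1-\mu_0)^2}{\mu_0}. \tag{4}
$$

The Cauchy–Schwarz inequality then yields the Hammersley–Chapman–Robbins bound

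$$
|\mathrm E_{\mu_1}S-\mathrm E_{\mu_0}S|^2\le(e^I-1)\operatorname{var}_{\mu_0}S. \tag{5}
$$

The next lemma is the known bound without a sign constraint. Its proof follows Derumigny & Schmidt-Hieber (2023).

**Lemma 3.** *If $h\to0$, then $\mathcal B_n(h;\mathcal P^+_{\rm Poi})\gtrsim h^s$.*

**Proof.** Fix a smooth function $\psi$ with $\mathbf 1(|y|\le1/2)\le\psi(y)\le\mathbf 1(|y|\le1)$. Put $\delta=\epsilon^{s+1}h^s$. For small fixed $\epsilon$, the Poisson processes with intensity $\underline\lambda+u\delta\psi(y/(\epsilon h))$, $0\le u\le1$, lie in $\mathcal P^+_{\rm Poi}$.

Let $T$ satisfy the variance constraint and have worst-case bias $\beta$. Divide $[0,1]$ into $N$ equal steps and apply (5) to each. This gives

$$
\delta-2\beta\le N\Big\{\frac{\exp(Cn\delta^2\epsilon^dh^d/N^2)-1}{nh^d}\Big\}^{1/2}\longrightarrow(C\epsilon^d)^{1/2}\delta\qquad(N\to\infty).
$$

Hence $\beta\ge\delta/4$ if $\epsilon$ is small. ∎

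We now construct the clustered processes. The underlying observation, that a non-negative estimator can lose only little of its mean on a rare event, is taken from Jacob & Thiery (2015). From (2),

$$
\zeta_n=nR_n^{sq/(q-1)}=n^{1-q}(h/R_n)^{2q}. \tag{6}
$$

Suppose that $h\le R_n\le1$ and let $\epsilon\in(0,1]$. Put

$$
R=\epsilon^qR_n,\qquad f(y)=\frac{\epsilon R^s|y|^2}{R^2+|y|^2},\qquad \delta=\tfrac12\epsilon^{qs+1}\zeta_n,\qquad p=R^{sq/(q-1)} .
$$

With $\xi$ a Bernoulli variable of mean $p$, define the fields

$$
Z^0\equiv\delta,\qquad Z^1=\min(f,\delta)+\frac{\xi}{p}\,(f-\delta)_+ . \tag{7}
$$

The mean of $Z^1$ is the smooth function $f$, which vanishes at the origin. Yet, unless the rare cluster $\xi=1$ occurs, $Z^1$ differs from $Z^0$ only on a small ball.

**Lemma 4.** (i) *There is an $\epsilon_0\in(0,1]$ with the following property. Let $Z_1,Z_2,\dots$ be finitely or countably many independent fields of either form in (7), each with its own $n$, $h$ and $\epsilon=\epsilon_j$. If $\sum\epsilon_j\le\epsilon_0$, then the Cox process driven by $\underline\lambda+\sum Z_j$ lies in $\mathcal P_q^+$.*

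(ii) *Let $\mathrm E_i$ and $\operatorname{var}_i$ refer to $n$ copies of the Cox process driven by $\underline\lambda+Z^i$. Every $S\ge0$ with $\mathrm E_0S^2<\infty$ satisfies*

$$
\mathrm E_0S-\mathrm E_1S\le C\epsilon\delta\big\{\mathrm E_0S+(nh^d\operatorname{var}_0S)^{1/2}\big\},
$$

*where $C$ does not depend on $\epsilon$, $n$ or $h$.*

**Proof.** (i) By scaling, $\|f\|_s\le C\epsilon$, and clearly $\delta\le\epsilon$. Thus the intensity is at least $\underline\lambda$ and has norm at most $\underline\lambda+C\epsilon_0$.

For each $y$, the $L^q$ norm of $Z^i(y)$ is at most $\delta+\epsilon R^sp^{1/q-1}\le2\epsilon$. The product densities of a Cox process are the product moments of its driving field. By the inequalities of Minkowski and Hölder, $\rho^{(j)}\le(\underline\lambda+2\epsilon_0)^j$ for $j\le q$. Since $L>\underline\lambda$ and $\bar g>1$, a small $\epsilon_0$ suffices.

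(ii) Let $\mathrm E_*$ refer to Poisson processes with intensity $\underline\lambda+\min(f,\delta)$. If $|y|\ge\epsilon^qh$, then $f(y)\ge\epsilon R^sh^2/(2R_n^2)=\delta$. When $\mathrm E_*$ is compared with $\mathrm E_0$, the quantity $I$ in (4) is therefore at most $Cn\delta^2\epsilon^2h^d$. This is bounded, because $\delta\le\zeta_n\le1/n$ by (6). So (5) gives

$$
\mathrm E_*S\ge\mathrm E_0S-C\epsilon\delta(nh^d\operatorname{var}_0S)^{1/2}.
$$

Since $S\ge0$, we may discard the event that $\xi=1$ in some replicate, and obtain $\mathrm E_1S\ge(1-p)^n\mathrm E_*S$. Finally, (6) and $s>2$ give

$$
1-(1-p)^n\le np=\epsilon^{q^2s/(q-1)}\zeta_n\le\epsilon^{qs+2}\zeta_n=2\epsilon\delta .
$$

Together, these inequalities prove the claim. ∎

### 5.2. Proofs of the theorems and the corollary

**Proof of Theorem 1.** *Lower bound.* By Lemma 3, it is enough to treat the case $\zeta_n\ge h^s$, that is, $R_n\ge h$. Let $T\ge0$ satisfy the variance constraint on $\mathcal P_q^+$. We may assume that its worst-case bias $\beta$ is at most one.

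For $\epsilon\le\epsilon_0$, the two processes in Lemma 4(ii) lie in $\mathcal P_q^+$. Their intensities at the origin are $\underline\lambda+\delta$ and $\underline\lambda$. Hence $\delta-2\beta\le C\epsilon\delta(L+2)$, and a small fixed $\epsilon$ gives $\beta\ge\delta/4\gtrsim\zeta_n$.

*Upper bound.* Let $h\le R\to0$ and put

$$
X=S-D,\qquad S=\hat\Lambda(\kappa_h),\qquad D=\hat\Lambda(M_{h,R}).
$$

By Lemma 1, $\operatorname{var}X\lesssim1/(nh^d)$ and $|\mathrm EX-t|\lesssim h^2R^{s-2}$. Moreover, $|\mathrm ED|\le\underline\lambda/4$ for large $n$. As $S\ge0$,

$$
X_-\le(D-\mathrm ED-\underline\lambda/4)_++\tfrac12\underline\lambda\,\mathbf 1(S<\underline\lambda/2). \tag{8}
$$

The variable $S$ is an average of independent non-negative terms with mean at least $\underline\lambda$ and second moment $O(h^{-d})$. Chernoff's bound, together with $e^{-u}\le1-u+u^2/2$ for $u\ge0$, gives $\Pr(S<\underline\lambda/2)\le e^{-cnh^d}$.

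To the first term in (8), apply Lemma 2(i) with $k=Ch^2R^{-d-2}$, $\mu=CR^d$ and $x=\underline\lambda/4$. Here $k\mu\lesssim(h/R)^2\le1$ and $z\gtrsim nh^d$. By (3),

$$
|\operatorname{bias}X_+|\lesssim h^2R^{s-2}+n^{1-q}(h/R)^{2q}+e^{-cnh^d}. \tag{9}
$$

The last term is $o(h^s)$, since $nh^d/\log n\to\infty$. For $R=\max(h,R_n)$, identity (6) shows that the other two are $O(h^s+\zeta_n)$.

For the Poisson class, choose $q\ge1+s/d$. Then $n^{q-1}h^s\ge(nh^d)^{s/d}\ge1$, so that $\zeta_n\le h^s$. The matching lower bound is Lemma 3. ∎

**Proof of Theorem 2.** Put $\epsilon_j=2^{-j}\epsilon_0$ for $j\ge1$. Choose $n_1<n_2<\cdots$ such that $h_{n_j}\le1$ and

$$
\beta_{n_j}\le\delta_j/j,\qquad\text{where }\delta_j=\tfrac12\epsilon_j^{qs+1}\zeta_{n_j}.
$$

As $\beta_n\ge h_n^s$, this forces $h_{n_j}\le R_{n_j}$. Let $Z_j^0$ and $Z_j^1$ be the corresponding fields (7), independent for different $j$.

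For $\sigma\in\{0,1\}^{\mathbb N}$, let $P_\sigma$ be the law of the Cox process driven by $\underline\lambda+\sum_jZ_j^{\sigma_j}$. It lies in $\mathcal P_q^+$ by Lemma 4(i). Since $\sigma\mapsto P_\sigma$ is a Markov kernel, the sets

$$
A_m=\big\{\sigma:\ |\operatorname{bias}_\sigma T_n|\le m\beta_n\ \text{ and }\ nh_n^d\operatorname{var}_\sigma T_n\le m\ \text{ for all }n\ge m\big\}
$$

are Borel. If the theorem were false, they would cover $\{0,1\}^{\mathbb N}$. Some $A_m$ would then have probability $\eta>0$ under fair coin tossing.

Approximate $A_m$, to within $\eta/3$ in measure, by a set that depends on finitely many coordinates. For large $j$, flipping the $j$th coordinate preserves both this set and the measure. So $A_m$ meets its flipped image in a set of measure at least $\eta/3$. Consequently, for every large $j$, there are $\sigma^0,\sigma^1\in A_m$ that differ only in the $j$th coordinate, where they equal $0$ and $1$ respectively.

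The process with law $P_{\sigma^i}$ is the union of the Cox process driven by $\underline\lambda+Z_j^i$ and an independent process whose law does not depend on $i$. Let $S\ge0$ be the result of integrating $T_{n_j}$ over the $n_j$ copies of the latter process. This preserves means and does not increase variances. Lemma 4(ii) now gives

$$
\delta_j(1-2m/j)\le\mathrm E_0S-\mathrm E_1S\le C\epsilon_j\delta_j(L+m+m^{1/2}),
$$

which is impossible for large $j$. ∎

**Proof of Corollary 1.** Take $q=2$ and $s=4+\alpha$. Then $h^4/\zeta_n=(n^{s-2}h^8)^{1/(s+2)}$, so necessity follows from Theorem 2 with $\beta_n=h_n^4$.

For sufficiency, use the estimator $X_+$ from the proof of Theorem 1 with $R=h^{2/(s-2)}$. It does not depend on $L$, $\underline\lambda$ or $\bar g$, and each process under consideration belongs to $\mathcal P_2^+$ for some values of these constants. By assumption $\liminf nR^4>0$, so (9) shows that the bias is $O(h^4)$.

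As $h/R\to0$, Lemma 1 gives $\operatorname{var}D=o(1/(nh^d))$. By (8), the same order bounds $\mathrm E(X_-)^2$. Furthermore,

$$
n\operatorname{var}S=\int\kappa_h^2\lambda+O(1)\sim t\,h^{-d}\int\kappa^2 .
$$

Since $X_+=S-D+X_-$, the variance of $X_+$ is as in (1). ∎

**Proof of Theorem 3.** Write $\tau=\tau_n$ and $r=n^{-1/(2s+d-2)}$. Then $\tau\le r^s$, with equality for $d\ge3$. It suffices to prove the lower bound for $\mathcal P_{\rm Poi}$ and the upper bound for $\mathcal P_2$.

*Lower bound.* The term $h^s$ comes from Lemma 3. With $\psi$ as in its proof, put

$$
\lambda_v(y)=\epsilon\{|y|^2+v\psi(y/r)\},\qquad0\le v\le\tau .
$$

Fix $\epsilon\le1$ so small that $\|\lambda_v\|_s\le L$ for all such $v$. Write $\pi_v$ and $\mathrm E_v$ for the corresponding Poisson densities and expectations. There is a constant $C_0$ such that

$$
n\int_{|y|\le r}\frac{v^2}{|y|^2+v}\,dy\le C_0,\qquad0<v\le\tau . \tag{10}
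$$

Indeed, the left-hand side increases with $v$. At $v=\tau$, it is $O(n\tau^2r^{d-2})$ for $d\ge3$ and $O(n\tau^2\log n)$ for $d=2$.

Let $T\ge0$ satisfy the variance constraint, and let $\beta>0$ bound its absolute bias. Put $C_1=4C_0+d+1$ and $v=48e^{C_1}\beta/\epsilon$. If $2v>\tau$, then $\beta\gtrsim\tau$ and we are done. Assume therefore that $2v\le\tau$, and define

$$
w(y)=\min\Big(1,\frac{v^2}{|y|^4}\Big)\mathbf 1(|y|\le r),\qquad
A=\big\{|y|^2\le v\text{ for some }y\in Y_n\big\}\cup\Big\{\sum_{y\in Y_n}w(y)>C_1\Big\}.
$$

We first show that much of the mean of $T$ must come from $A$. We have $2\lambda_v=\lambda_0+\lambda_{2v}$, and $\lambda_v^2\le(1+w)\lambda_0\lambda_{2v}$ wherever $|y|^2>v$. Hence $\pi_v^2\le e^{C_1}\pi_0\pi_{2v}$ outside $A$. As $T\ge0$, the Cauchy–Schwarz inequality gives

$$
\mathrm E_v[T\mathbf 1_{A^c}]\le\big(e^{C_1}\,\mathrm E_0T\;\mathrm E_{2v}T\big)^{1/2}\le\big\{e^{C_1}\beta(2\epsilon v+\beta)\big\}^{1/2}\le\epsilon v/4 .
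$$

Since $\mathrm E_vT\ge\epsilon v-\beta\ge3\epsilon v/4$, it follows that $\mathrm E_v[T\mathbf 1_A]\ge\epsilon v/2$.

Now apply (4) with $\mu_1=\lambda_v$ and $\mu_0=\lambda_\tau$. Because $0\le\psi\le1$, we have $(\lambda_\tau-\lambda_v)^2/\lambda_\tau\le\tau^2/(|y|^2+\tau)$, so $I\le C_0$ by (10). A second use of the Cauchy–Schwarz inequality gives

$$
(\epsilon v/2)^2\le e^{C_0}\;\mathrm E_\tau T^2\;\Pr\nolimits_\nu(A),\qquad\nu=\lambda_v^2/\lambda_\tau . \tag{11}
$$

To bound $\Pr_\nu(A)$, put $m_j=n\int w^j\nu$. From $\nu\le|y|^2+v$, $w\le4v^2/(|y|^2+v)^2$ and (10), we get $m_1\le4C_0$. For large $n$ we have $r^2/4\ge\tau$, so that $\lambda_\tau\ge\epsilon\tau$ and $\nu\le(|y|^2+v)^2/\tau$. The substitution $y=v^{1/2}u$ then yields

$$
m_{d+2}\lesssim nv^{2+d/2}/\tau .
$$

The first event in the definition of $A$ has probability at most $m_{d+2}$, as $w=1$ for $|y|^2\le v$. For the second, note that $e^{\theta w}-1-\theta w\le e^\theta w^2$ for $\theta\ge0$. The exponential formula for Poisson processes gives

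$$
\Pr\nolimits_\nu\Big(\sum_{y\in Y_n}w(y)>m_1+d+1\Big)\le\inf_{\theta\ge0}\exp\{m_2e^\theta-(d+1)\theta\}\le e\,m_2^{d+1}
$$

if $m_2<1$, on taking $e^\theta=1/m_2$. If $m_2\ge1$, the probability is trivially at most $e\,m_2^{d+1}$. By Hölder's inequality, $m_2^{d+1}\le m_1^d\,m_{d+2}$. Thus $\Pr_\nu(A)\lesssim nv^{2+d/2}/\tau$.

Insert this bound and $\mathrm E_\tau T^2\le1/(nh^d)+4\tau^2$ in (11). Since $n\tau^{1+d/2}\le n\tau^2r^{d-2}\le1$, we obtain

$$
v^{-d/2}\lesssim\frac1{\tau h^d}+n\tau\le\frac1{\tau h^d}+\tau^{-d/2}.
$$

Therefore $\beta\asymp v\gtrsim\min(h^2\tau^{2/d},\tau)$.

*Upper bound.* Put $\omega=h^2\tau^{2/d-1}$, so that the required order is $\beta=h^s+\tau\min(1,\omega)$. We distinguish three cases.

Suppose first that $h\ge r$, so that $1/(nh^d)\le h^{2s-2}$. By Lemma 1,

$$
\mathrm E\big(\hat\Lambda(J_h)-t\big)^2\lesssim h^{2s}+\frac{t+h^2}{nh^d}\lesssim h^s(t+h^s). \tag{12}
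$$

By Lemma 2(ii) and (3), $\hat\Lambda(J_h)_+$ has bias $O(h^s)$ and variance $O(1/(nh^d))$.

Suppose next that $h<r$ and $\omega>1$. Then $d\ge3$. By the first case, $\hat\Lambda(J_r)_+$ has bias $O(\tau)$ and variance $O(1/(nr^d))$, which is enough.

There remains the case $h<r$ and $\omega\le1$. We need a pilot kernel $H$ such that

$$
|\Lambda(H)-t|\lesssim\tau,\qquad\operatorname{var}\hat\Lambda(H)\lesssim\tau(t+\tau),\qquad\omega^2\int H^2\lesssim h^{-d}. \tag{13}
$$

For $d\ge3$, Lemma 1 and (12) show that $H=J_r$ will do. For $d=2$, take

$$
H=\frac1{\log(1/r)}\int_{r^2}^rJ_u\,\frac{du}u .
$$

Its bias is $O(r^s/\log n)$, and $|H(y)|\lesssim(\log n)^{-1}\max(r^2,|y|)^{-2}\,\mathbf 1(|y|\le r)$. Hence $\int H^2\lesssim r^{-4}$ and $\int H(y)^2|y|^2dy\lesssim1/\log n$. Now (13) follows from Lemma 1, since $1/(nr^4)=n^{2/s-1}\lesssim\tau$ and $\omega=h^2\le r^2$.

Let $\hat\Lambda'$ and $\hat\Lambda''$ be the versions of $\hat\Lambda$ based on the first $\lfloor n/2\rfloor$ replicates and on the remaining ones. For a constant $c_1\in(0,1/2]$ to be fixed below, put

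$$
a=\max\{\tau,\hat\Lambda'(H)\},\qquad b^2=c_1\min(h^2,\omega a),\qquad R=\max\big(h,\tau^{2/(d(s-2))}\big).
$$

Then $b\le h\le R\to0$ and $h^2R^{s-2}\le\beta$. With $\theta=1-\omega/2-b^2/R^2\in[0,1]$, define

$$
G=\frac{b^2}{R^2}J_R-\theta M_{b,R},\qquad X=\hat\Lambda''\Big(\theta\kappa_b+G+\frac\omega2H\Big).
$$

Our estimator is $X_+$. In view of (3), we bound the bias, the variance and the negative part of $X$ in turn.

The kernel in $X$ is a convex combination of $\kappa_b-M_{b,R}$, $J_R$ and $H$. By Lemma 1(iv) and (13),

$$
|\mathrm E(X\mid a)-t|\lesssim b^2R^{s-2}+\omega\tau\lesssim\beta . \tag{14}
$$

For the variance, note that $|G(y)|\lesssim b^2R^{-d-2}\mathbf 1(|y|\le2R)$, so $\int G^2\lesssim h^{-d}$. Lemma 1 and (13) give

$$
n\operatorname{var}(X\mid a)\lesssim(t+b^2)b^{-d}+h^{-d}.
$$

If $b^2=c_1h^2$, this is $O(h^{-d})$. Otherwise $b^2=c_1\omega a\le a$. As $d\ge2$ and $a\ge\tau$, we then have

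$$
b^{-d}\lesssim(\omega\tau)^{-d/2}(\tau/a)^{d/2}\le h^{-d}/a .
$$

In both cases $n\operatorname{var}(X\mid a)\lesssim h^{-d}(1+t/a)$.

If $t\le\tau$, then $t/a\le1$. If $t>\tau$, Chebyshev's inequality and (13) give $\Pr(a<t/2)\lesssim\tau/t$, whence $\mathrm E(t/a)\le2+(t/\tau)\Pr(a<t/2)\lesssim1$. Furthermore, (14) gives

$$
\operatorname{var}\mathrm E(X\mid a)\lesssim\beta^2\lesssim r^{2s}=r^{2-d}/n\le1/(nh^d).
$$

Thus $\operatorname{var}X\lesssim1/(nh^d)$.

Finally, consider the negative part. By Lemma 1, $\Lambda(G)\ge b^2t/R^2-C_2b^2$ for a constant $C_2>0$ that does not depend on $c_1$. Choose $c_1=1/(4C_2+4)$ and put

$$
x=b^2(1+t/R^2),\qquad U=\big(\Lambda(G)-\hat\Lambda''(G)-x\big)_+ .
$$

Then $\hat\Lambda''(G)\ge-(C_2+1)b^2-U\ge-\omega a/4-U$. Since $\kappa\ge0$,

$$
X_-\le\frac\omega2\big(\hat\Lambda''(H)-a/2\big)_-+U. \tag{15}
$$

We have $|a-t|\le\tau+|\hat\Lambda'(H)-t|$. By (13), the mean squared distance between $\hat\Lambda''(H)-a/2$ and $t/2$ is therefore $O(\tau(t+\tau))$. Lemma 2(ii) shows that the first term in (15) has mean $O(\omega\tau)=O(\beta)$.

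For the second term, condition on $a$ and apply Lemma 2(i) to $-G$, with $q=2$, $k=Cb^2R^{-d-2}$ and $\mu=C(t+R^2)R^d$. Here $x\asymp k\mu$ and $z\gtrsim nR^{d+2}$. Because $d\ge2$, $s>4$ and $\tau\ge(n\log n)^{-1/2}$,

$$
n\min(R^s,R^{d+2})\ge n\tau^{s/(s-2)}\ge n^c
$$

for some $c>0$ and all large $n$. Consequently,

$$
\mathrm E(U\mid a)\lesssim\frac xn\lesssim\frac{h^2}{nR^2}\le h^2R^{s-2}\le\beta .
$$

So $\mathrm EX_-\lesssim\beta$, and (3) and (14) complete the proof. ∎
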